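\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{thmov}{\"Ozaydin--Volovikov theorem}
\newtheorem*{thmaks}{Avvakumov--Karasev--Skopenkov theorem}
\newtheorem*{thmkol}{Kolmogorov's superposition theorem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{Symmetry-Preserving Paths for Finitely Many Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We show that checking the symmetry-preserving property on $m$
  functions can confine an attribution path to within $1/(m+1)$ of the
  diagonal, and no closer.  We also study axis-parallel paths that
  preserve symmetry for $m$ given functions of $n$ variables.  The
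  optimal number of turns is $(m+1)(n-1)$ when $n$ is a prime power.
  For every other $n$ it is finite, but for large $m$ it exceeds this
  value by a factor bounded away from $1$, uniformly in $n$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Path Methods}

A path method explains the score $F:\R^n\to\R$ of a network by moving
from a baseline to the input along a path $\gamma$, and crediting the
$i$-th variable with
\begin{equation}\label{e:attr}
  A_i(F,\gamma)=\int_\gamma \frac{\partial F}{\partial x_i}\,dx_i \,.
\end{equation}
Integrated Gradients (IG) \cite{sty} uses the straight line.  Two
properties of these attributions concern us.

\begin{itemize}
\item \emph{Completeness.}  Their sum is the change in $F$ between the
  ends of the path.
\item \emph{Symmetry Preserving.}  Variables that are interchangeable
  in $F$, and that agree both at the baseline and at the input, get
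  equal credit.
\end{itemize}

Lerma and Lucas \cite{ll} prove completeness for Lipschitz functions
that are differentiable at almost every point of the path.  Their
Theorem~1 says that a strictly monotonic smooth path, with
$\gamma_i=\gamma_j$ at both ends, gives equal credit to $x_i$ and $x_j$
for \emph{every} such function symmetric in these variables if and only
if $\gamma_i=\gamma_j$ throughout.  Lundstrom and Razaviyayn \cite{lr}
later characterized IG among monotone path methods by adding affine
scale invariance.

The two results of \cite{ll} pull in opposite directions.  Symmetry
forces the path onto the diagonal, and the diagonal is where
$\max(x_1,x_2)$ has no gradient.  However, a network has only finitely
many scores, and it has been remarked that other paths may preserve
symmetry for a specific function \cite{se}.  We ask what is left of the
rigidity in \cite{ll} when ``every function'' is replaced by $m$ given
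functions.  We know of no earlier quantitative answer.

\subsection{Symmetry for Finitely Many Functions}

We consider one class of $n$ interchangeable variables, scaled so that
the baseline is $\zero=(0,\dots,0)$ and the input is
$\one=(1,\dots,1)$.  If there are several classes, they can be moved
one after another.

\subsubsection{Distance from the Diagonal}

Theorem~\ref{t:spread} shows that the best bound on
$|\gamma_i-\gamma_j|$ that $m$ functions can enforce is exactly
$1/(m+1)$.  In particular, no finite family of $C^1$ test functions
suffices in Theorem~1 of \cite{ll}.

\subsubsection{Number of Turns}

On a \emph{staircase}, a path that moves one variable at a time, the
attributions are sums of increments of $F$.  They need no derivatives,
they are always complete, and each turn costs one evaluation of the
network.  The Shapley--Shubik method \cite{fm} obtains symmetry by
averaging $n!$ staircases.  We show that a single staircase is always
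enough for $m$ given continuous functions.  Let $T(n,m)$ be the number
of turns it needs in the worst case, and let $\omega(n)$ be the number
of distinct primes dividing $n$.  Theorems~\ref{t:upper} and~\ref{t:gap}
give
\[
  T(n,m)=(m+1)(n-1) \qquad\text{if $n$ is a prime power,}
\]
while for every other $n\ge2$
\[
  \Bigl(m+1+\Bigl\lfloor\frac{m+1}{C}\Bigr\rfloor\Bigr)(n-1)
  \;\le\; T(n,m)\;\le\;(\omega(n)\,m+1)(n-1)\,,
\]
where $C$ is an absolute constant.  This last lower bound is our main
result.

For increasing functions of $x_1+\dots+x_n$ the problem is necklace
splitting with $n$ thieves and $m+1$ measures, one of which is length.
Alon's theorem \cite{alon} then gives $(m+1)(n-1)$ turns for
\emph{every} $n$.  So the extra cost comes from the more general ways
in which variables can interact.  Necklace splitting has also been
extended to non-additive valuations of each thief's own share, for
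prime and prime power numbers of thieves (see \cite{fhsz,df}).
Attributions are not valuations of that kind, since $A_i$ depends on
how the other variables move.  Our upper bound uses the usual
topological method of that subject.  For the lower bound we make the
test functions carry out a computation, as is done in hardness proofs
for consensus halving \cite{dfms}.  The main difficulty is to use a
number of functions that does not depend on $n$.

\section{Main Results}

Throughout, $n\ge2$, $\|\cdot\|$ is the maximum norm, $\bar x$ is the
mean of the coordinates of $x\in\R^n$, and $\odot$ is the coordinatewise
product.  We put $\Pi x=x-\bar x\one$ and $W=W_n=\Pi\R^n$.  The group
$S_n$ permutes coordinates.  A function is \emph{symmetric} if it is
invariant under $S_n$, and a map is \emph{equivariant} if it commutes
with $S_n$.  All functions and maps are continuous.

\begin{definition}
  A \emph{path} goes from $\zero$ to $\one$ and has nondecreasing
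  coordinates.  It is a \emph{staircase} if it consists of finitely
  many segments parallel to the axes.  The maximal such segments are
  its \emph{steps}, and consecutive steps meet at a \emph{turn}.  For a
  staircase, $A_i(F,\gamma)$ is the sum of the increments of $F$ over
  the steps in direction $i$; this agrees with (\ref{e:attr}) when $F$
  is Lipschitz.  A path is \emph{fair} for $F$ if
  $A_1(F,\gamma)=\dots=A_n(F,\gamma)$, that is, if $\Pi A(F,\gamma)=0$.
\end{definition}

We parametrize paths so that the mean of $\gamma(t)$ is $t$.  Each
$\gamma_i$ is then $n$-Lipschitz.  The symmetric function
$\rho_t(x)=n\min(\bar x,t)$ has all partial derivatives equal to $1$
before time $t$ and to $0$ afterwards, so
\begin{equation}\label{e:rho}
  A(\rho_t,\gamma)=\gamma(t)\,.
\end{equation}

Our existence results rest on the following form of the Borsuk--Ulam
theorem.

\begin{thmov}
  Let $G=(\mathbb{Z}/p)^k$ with $p$ prime, and let $X$ be a
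  $(d-1)$-connected finite free $G$-CW complex, $d\ge1$.  Let $V$ be a
  real representation of $G$ of dimension $d$ with no nonzero fixed
  vector.  Then every $G$-equivariant map $X\to V$ has a zero.
\end{thmov}

\begin{proof}
  See \cite{oz} or the Lemma in \cite{vol}.
\end{proof}

Let $X^r_d$ be the space of $r$-tuples of staircases in $[0,1]^q$ with
at most $rq+d$ steps in total, with the topology of uniform
convergence.  For $r=1$ the cells described below are those of the
surjection complex of \cite{ms}.

\begin{prop}\label{p:zero}
  If $q$ is a prime power, $m,r\ge1$ and $d=m(q-1)$, then every
  $S_q$-equivariant map $X^r_d\to W_q^m$ has a zero.
\end{prop}

\begin{proof}
  A staircase is determined by the word listing the directions of its
  steps, together with their lengths.  The word contains all $q$
  letters, and the lengths belonging to each letter add up to $1$.  So
  the tuples with given words, of total length $rq+e$, form a product of
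  open simplices of total dimension $e$.  This parametrization extends
  continuously to the closed product, and sends its boundary to tuples
  with fewer steps.  Hence $X^r_d$ is a finite CW complex, and it is the
  $d$-skeleton of $X^r_{d'}$ for $d'\ge d$.  The group $S_q$ permutes
  the cells freely.

  Fix a staircase $\beta$ with $q$ steps.  For $s\in[0,1]$, replace each
  member $\gamma$ of a tuple by $s\beta$ followed by
  $s\one+(1-s)\gamma$.  This contracts $X^r_d$ inside $X^r_{d+rq}$.  By
  cellular approximation, $X^r_d$ is $(d-1)$-connected.  Finally, write
  $q=p^k$ and let $(\mathbb{Z}/p)^k$ act transitively on the
  coordinates by translations.  It fixes no nonzero vector of $W_q^m$,
  so the previous theorem applies.
\end{proof}

Note that $A_i(F,\gamma)$ is continuous on these complexes, because on
each closed cell it is a continuous function of the step lengths.

\begin{definition}
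  The \emph{spread} of a path is
  $\max_{t,i,j}|\gamma_i(t)-\gamma_j(t)|$.
\end{definition}

\begin{thm}\label{t:spread}
  Let $n\ge2$, $m\ge1$ and $\varepsilon>0$.
  \begin{itemize}
  \item[(1)] There are $m$ symmetric $C^1$ functions such that every
    smooth path that is fair for all of them has spread at most
    $\frac1{m+1}+\varepsilon$.
  \item[(2)] For any $m$ symmetric $C^1$ functions there is a strictly
    monotonic smooth path that is fair for all of them and has spread
    at least $\frac1{m+1}-\varepsilon$.
  \end{itemize}
\end{thm}

\begin{proof}
  Proof of (1).  For $k=1,\dots,m$ put $t_k=k/(m+1)$, and let $F_k$ be
  the average of $\rho_t$ over $t\in[t_k,t_k+\eta]$.  This function is
  $C^1$.  By (\ref{e:rho}), fairness says that every $\gamma_i$ has
  average $t_k+\eta/2$ on that interval.  Hence
  $|\gamma_i(t_k)-t_k|\le(n+1)\eta$.  By monotonicity the spread is at
  most $\frac1{m+1}+2(n+1)\eta$, and we take $\eta$ small.

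  Proof of (2).  Let $p$ be a prime dividing $n$, and let $X$ be the
  space of staircases in $[0,1]^p$ with at most $(m+1)(p-1)$ turns.
  This is $X^1_{m(p-1)}$.

  Every $\gamma\in X$ has spread at least $1/(m+1)$.  Otherwise we can
  choose $m+2$ heights in $(0,1)$ whose consecutive differences exceed
  the spread.  The $p$ coordinates first reach a given height in $p$
  different steps, and all of them do so before any of them reaches the
  next height.  This requires $(m+2)(p-1)$ turns, which is too many.

  Replace each coordinate of $\gamma\in X$ by its Bernstein polynomial
  of degree $N$, and repeat it $n/p$ times.  The result is a strictly
  monotonic smooth path $\tilde\gamma$ in $[0,1]^n$, which depends
  continuously on $\gamma$ in the $C^1$ norm.  The paths in $X$ are
  uniformly Lipschitz, so for large $N$ every $\tilde\gamma$ has spread
  at least $\frac1{m+1}-\varepsilon$.  By symmetry, the variables in
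  each of the $p$ blocks have a common attribution along
  $\tilde\gamma$.  These common values, projected by $\Pi$, define an
  equivariant map $X\to W_p^m$.  Proposition~\ref{p:zero} gives a zero,
  and the corresponding $\tilde\gamma$ is fair.
\end{proof}

We now turn to fair staircases.

\begin{definition}
  For $m\ge0$, $T(n,m)$ is the least $T$ such that for any $m$
  symmetric functions on $[0,1]^n$, some staircase with at most $T$
  turns is fair for all of them.
\end{definition}

\begin{thm}\label{t:upper}
  If $n=q_1\cdots q_\omega$, where the $q_j$ are powers of distinct
  primes, then
  \[
    (m+1)(n-1)\le T(n,m)\le
    n-1+mn\sum_{j=1}^{\omega}\Bigl(1-\frac1{q_j}\Bigr)
    \le(\omega m+1)(n-1)\,.
  \]
  In particular, $T(n,m)=(m+1)(n-1)$ when $n$ is a prime power.
\end{thm}

\begin{proof}
  The case $m=0$ is clear, so let $m\ge1$.  A staircase that is fair
  for $\rho_{k/(m+1)}$, $k=1,\dots,m$, passes through the points
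  $\frac{k}{m+1}\one$.  They cut it into $m+1$ pieces.  Each piece moves
  every variable, so it has at least $n-1$ turns in its interior.  This
  proves the lower bound.

  For the upper bound put $S(n)=T(n,m)+1$ and $S(1)=1$.  Write $n=qn'$
  with $q$ a prime power, and divide the variables into $n'$ blocks of
  size $q$.  Setting the variables in each block equal turns the given
  functions into symmetric functions of $n'$ variables.  Take a fair
  staircase for these with at most $S(n')$ steps.

  Each of its steps moves one block from some $a\one$ to some $a'\one$
  in $\R^q$.  Replace the step by a scaled staircase in the variables
  of that block.  The total attribution of the block does not change.
  If the block had $r$ steps, the attributions of its variables depend
  only on its own $r$ replacements, and they do so $S_q$-equivariantly.
  By Proposition~\ref{p:zero} we can make them equal, for all $m$
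  functions, with at most $rq+m(q-1)$ steps.  Doing this in every block
  gives a fair staircase, so
  \[
    S(n)\le qS(n')+n'm(q-1)\,.
  \]
  Divide by $n$ and use induction on $\omega$.  The last inequality in
  the statement follows from $q_j\le n$.
\end{proof}

\begin{example}
  IG from $(0,0)$ to $(1,1)$ is undefined for $\max(x_1,x_2)$.  The
  staircase $(0,0)\to(\frac12,0)\to(\frac12,1)\to(1,1)$ gives
  attribution $\frac12$ to each variable.  By Theorem~\ref{t:upper},
  two turns are enough for any continuous symmetric function of two
  variables, even a nowhere differentiable one.
\end{example}

Lower bounds for $T$ can be added together.

\begin{prop}\label{p:add}
  For all $m,m'\ge0$ we have $T(n,m+m'+1)\ge T(n,m)+T(n,m')$.
\end{prop}

\begin{proof}
  Take worst-case families $\{F\}$ and $\{F'\}$ of sizes $m$ and $m'$.
  Consider $\rho_{1/2}$ together with the functions
  $F(\min(2x,\one))$ and $F'(\max(2x-\one,\zero))$, where $\min$ and
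  $\max$ act coordinatewise.  A fair staircase passes through
  $\frac12\one$.  After rescaling, its first half is fair for $\{F\}$
  and its second half is fair for $\{F'\}$.
\end{proof}

From here to the end of the proof of Theorem~\ref{t:gap}, $n$ is not a
prime power, so $n\ge6$.  The plan is as follows.  We read eight
vectors off eight initial pieces of the staircase.  Unless those pieces
contain $4n$ extra turns, the vectors lie in a set $Y$ that carries a
nowhere zero equivariant map to $W^3$.  A bounded number of test
functions, each of which forces its usual $n-1$ turns, make the rest of
the staircase evaluate this map approximately.  Three more test
functions require the value to be zero.  Those three therefore cost
$4n$ turns instead of $3(n-1)$.

\begin{definition}
  Let $Z=\{z=(z^1,\dots,z^8)\in W^8:\|z\|\le n\}$.  The \emph{label} of
  the index $i$ is $z_i=(z_i^1,\dots,z_i^8)\in\R^8$.  Let $Y$ be the set
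  of $z\in Z$ for which there are more than $n/2$ indices whose labels
  are pairwise at distance at least $1$.
\end{definition}

Both $Y$ and $Z$ are compact and invariant.  We will use several times
that an equivariant map from a compact invariant set into a Euclidean
space, or into $[-1,1]^n$, extends equivariantly to the ambient space.
To see this, apply Tietze's theorem and average over $S_n$.

\begin{thmaks}
  If $n$ is not a prime power and $X$ is a compact polyhedron with a
  free piecewise linear action of $S_n$, then there is an equivariant
  map $X\to W_n^2\setminus\{0\}$.
\end{thmaks}

\begin{proof}
  See \cite{aks}.  The target there is $(\R^2)^n$ minus the diagonal,
  and we compose with $\Pi$.
\end{proof}

\begin{prop}\label{p:map}
  There is an equivariant map $g:Y\to W^3$ with $\|g(z)\|=1$ for all
  $z\in Y$.
\end{prop}

\begin{proof}
  Define $e(z)\in\R^n$ by $e_i(z)=\min_{j\ne i}\|z_i-z_j\|$.  A point of
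  $Y$ has more than $n/2$ different labels, so some label occurs only
  once, and $e(z)\ne0$.  Thus, on the compact set
  $Y_0=\{z\in Y:\Pi e(z)=0\}$, all the $e_i$ are positive.  For some
  $\delta>0$, the set $Y_0$ then lies in the polyhedron
  $X=\{z\in Z:\min_ie_i(z)\ge\delta\}$, on which $S_n$ acts freely.
  Take an equivariant map $X\to W^2\setminus\{0\}$ and extend it to an
  equivariant $g':Z\to W^2$.  The pair $(\Pi e,g')$ has no zero on $Y$.
  Divide it by its norm.
\end{proof}

We have no control over the shape of $g$, which depends on about $8n$
real variables.  Nevertheless it can be approximated with a bounded
number of simple operations on vectors.

\begin{definition}
  A \emph{circuit} is a finite sequence of maps $y_k:Z\to W$ that
  begins with $z^1,\dots,z^8$.  Each later term is either a linear
  combination of earlier terms or a \emph{gate}
  \[
    \Phi(y)\qquad\text{or}\qquad h(y)\,y'\,,
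  \]
  where $y,y'$ are earlier terms, $\Phi:W\to W$ is equivariant and
  $h:W\to\R$ is symmetric.
\end{definition}

\begin{thmkol}
  Let $I$ be a compact interval.  There are numbers
  $\lambda_1,\dots,\lambda_8>0$ and strictly increasing continuous
  functions $\phi_0,\dots,\phi_{16}:I\to[0,1]$ with the following
  property.  Put $\psi_r(v)=\sum_{l=1}^8\lambda_l\phi_r(v^l)$.  Then
  every continuous function on $I^8$ has the form
  $\sum_{r=0}^{16}G_r\circ\psi_r$ with continuous $G_r$.
\end{thmkol}

\begin{proof}
  This is Lorentz's version, in dimension $8$.  See \cite{lorentz},
  Chapter~11.
\end{proof}

The next proof also borrows Kolmogorov's device of averaging over
shifted grids.  Rounding all $8n$ coordinates in that way would take a
number of grids that grows with $n$.  We round only $99\%$ of the
labels, and keep track of the others by general position.

\begin{prop}\label{p:circuit}
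  Let $g:Y\to W$ be equivariant with $\|g\|\le1$.  There is a circuit
  with at most $307\cdot20000$ gates whose last term $f$ satisfies
  $\|f-g\|\le2/5$ on $Y$.
\end{prop}

\begin{proof}
  Put $I=[-n-1,n+1]$, $Q=20000$ and $b=\lfloor n/100\rfloor$.  Extend
  $g$ to an equivariant map $(I^8)^n\to[-1,1]^n$.  Choose
  $0<\delta\le1/4$ such that $\|z-w\|\le\delta$ implies
  $\|g(z)-g(w)\|\le1/10$.

  \emph{Step 1: grids.}  For $\nu=1,\dots,Q$, the \emph{gaps} of grid
  $\nu$ are the open intervals
  \[
    \Bigl(\delta\bigl(j+\tfrac{\nu-1}Q\bigr),\;
    \delta\bigl(j+\tfrac{\nu}Q\bigr)\Bigr),\qquad j\in\mathbb{Z}\,.
  \]
  Call the index $i$ \emph{good} for $z$ and $\nu$ if no coordinate of
  $z_i$ lies in one of these gaps, and \emph{bad} otherwise.  Different
  grids have disjoint gaps, so each index is bad for at most $8$ grids.
  Let $Y_\nu$ be the set of $z\in Y$ with at most $b$ bad indices for
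  grid $\nu$.  It is compact and invariant.  Since $b+1>n/100$, each
  $z\in Y$ belongs to all but at most $800$ of the sets $Y_\nu$.

  Fix $\nu$ until Step~5.  For each $l=1,\dots,8$, choose a point in
  each closed interval between consecutive gaps.  Let $\kappa_l$ send
  the interval to that point and be affine across each gap, so that
  $|\kappa_l(t)-t|\le\delta$.  We use $\kappa_l$ only on $[-n,n]$, and
  redefine it to be constant beyond each end of that interval.  Define
  the rounded labels by $w_i^l=\kappa_l(z_i^l)$.  If $i$ is good, then
  $w_i$ belongs to a fixed finite product set $\mathcal L\subset I^8$
  formed from the chosen points.

  We choose the points so that every $\psi_r$ is injective on
  $\mathcal L$.  This is possible because the $\phi_r$ are strictly
  increasing, so each of the finitely many coincidences to be avoided
  holds only on a closed nowhere dense set of choices.

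  \emph{Step 2: a set of small dimension.}  For $r=0,\dots,16$ put
  \[
    P_r=(\psi_r(w_i))_{i=1}^n\,,\qquad u_r=\Pi P_r\,,\qquad
    u_{17+r}=(1+\bar P_r)\,u_r\,.
  \]
  The vector $P_r$ is a sum of eight equivariant terms, each depending
  on a single $z^l$.  So each of the $34$ vectors $u_j$ costs eight
  gates.

  Let $D=\lfloor n/2\rfloor+1-b$.  If $z\in Y_\nu$, at least $D$ good
  indices have labels pairwise at distance at least $1$.  Their rounded
  labels are different points of $\mathcal L$.  Hence
  $P=(P_0,\dots,P_{16})$ lies in the set $\mathcal S$ of all tuples of
  nonnegative vectors such that
  \begin{itemize}
  \item each $P_r$ has at least $D$ different entries, and
  \item for all but at most $b$ indices $i$, the list $(P_{r,i})_r$
    equals $(\psi_r(v))_r$ for some $v\in\mathcal L$.
  \end{itemize}
  The set $\mathcal S$ is semialgebraic of dimension at most $17b$.  On
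  it each $u_j$ is a polynomial function of $P$ and has at least $D$
  different entries.  Since $n\ge6$, we have
  $35b\le0.35\,n<\lfloor n/2\rfloor$, that is,
  \begin{equation}\label{e:dim}
    34\,b<D-1\,.
  \end{equation}

  \emph{Step 3: encoding in one vector.}  Let $E$ be the space of
  equivariant polynomial maps $W\to W$ of degree at most $2\cdot n!$.
  For $\Phi=(\Phi_j)\in E^{34}$ put
  \[
    y=u_0+\sum_{j=0}^{33}\Phi_j(u_j)\,.
  \]
  We claim that, for a dense set of $\Phi$ and all
  $P,P'\in\mathcal S$,
  \begin{equation}\label{e:sep}
    y(P)=y(P')\ \Longrightarrow\
    \text{each $u_j(P')$ is a permutation of $u_j(P)$.}
  \end{equation}
  Suppose that $u=u_j(P)$ and $u'=u_j(P')$ lie in different orbits for
  some $j$.  Let $v\in W$ be fixed by the stabilizer of $u$.
  Interpolating on the two orbits and averaging over $S_n$ gives an
  element of $E$ with value $v$ at $u$ and $0$ at $u'$.  These vectors
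  $v$ form a space of dimension at least $D-1$.  So the set of $\Phi$
  with $y(P)=y(P')$ is empty or affine of codimension at least $D-1$.
  The pairs $(P,P')$ in question form a semialgebraic set of dimension
  at most $34b$.  By (\ref{e:dim}), the semialgebraic set of triples
  $(P,P',\Phi)$ violating (\ref{e:sep}) has dimension less than
  $\dim E^{34}$.  So does its projection to $E^{34}$, which proves the
  claim.

  Let $\theta>0$ be the least distance between different values of
  $\psi_0$ on $\mathcal L$.  Fix $\Phi$ satisfying (\ref{e:sep}) and so
  small that $\|y-u_0\|<\theta/2$ on $Z$.

  \emph{Step 4: decoding.}  Let $z,z'\in Y_\nu$ satisfy $y(z)=y(z')$,
  and let $i$ be good for both.  We show that $g_i(w)=g_i(w')$, where
  primes mark the quantities that belong to $z'$.

  Since $u_r\ne0$, we have $1+\bar P_r=\|u_{17+r}\|/\|u_r\|$.  So
  (\ref{e:sep}) gives $\bar P_r=\bar P'_r$, and $P'_r$ is a permutation
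  of $P_r$ for each $r$.  By Kolmogorov's theorem,
  $\sum_jG(w_j)=\sum_jG(w'_j)$ for every continuous $G$ on $I^8$.  Hence
  the labels of $w'$ are a permutation of those of $w$.  Moreover,
  \[
    |\psi_0(w_i)-\psi_0(w'_i)|=|u_{0,i}-u'_{0,i}|<\theta\,,
  \]
  so $w_i=w'_i$.  The permutation can therefore be chosen to fix $i$,
  and equivariance gives $g_i(w)=g_i(w')$.

  It follows that $(y(z),i)\mapsto g_i(w)$ is well defined on the image
  in $W\times\{1,\dots,n\}$ of the compact set
  $\{(z,i):z\in Y_\nu,\ i\text{ good}\}$.  It is invariant, and it is
  continuous because a continuous surjection between compact metric
  spaces is a quotient map.  Extending it and averaging, we obtain an
  equivariant map $\Psi:W\to[-1,1]^n$ with
  \[
    \Psi_i(y(z))=g_i(w)\qquad\text{whenever $z\in Y_\nu$ and $i$ is good.}
  \]

  \emph{Step 5: averaging.}  Write $y^\nu$ and $\Psi^\nu$ for the maps
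  built from grid $\nu$, and put $f=Q^{-1}\sum_\nu\Pi\Psi^\nu(y^\nu)$.
  Each grid uses $8\cdot34+34+1=307$ gates.  Given $z\in Y$ and $i$, the
  error $|\Psi^\nu_i(y^\nu(z))-g_i(z)|$ is at most $1/10$ for all but at
  most $808$ grids, and it is always at most $2$.  Its average is at
  most $1/10+1616/Q<1/5$.  Finally, $\Pi$ fixes $g(z)$ and at most
  doubles the norm.
\end{proof}

A short piece of path reads off a gradient multiplied by a
displacement, so we next reduce to gates of that form.

\begin{definition}
  An \emph{elementary circuit} is defined like a circuit, except that
  its gates are
  \[
    \Pi\bigl(\nabla H(y)\odot(\one+y')\bigr)\,,
  \]
  where $H:\R^n\to\R$ is symmetric and $C^\infty$, and $y,y'$ are
  earlier terms with $\|y'\|\le1/2$ on $Z$.
\end{definition}

\begin{prop}\label{p:elem}
  The terms of a circuit with $L$ gates can be approximated uniformly
  on $Z$, to any accuracy, by terms of an elementary circuit with at
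  most $12L$ gates.
\end{prop}

\begin{proof}
  Gates are uniformly continuous on bounded sets.  So it suffices to
  approximate each gate, uniformly for bounded arguments, with $12$
  elementary gates.  By polynomial approximation and averaging, we may
  assume that $\Phi$ and $h$ are polynomials on $\R^n$, respectively
  equivariant and symmetric.

  Taking $y'=0$ gives $\Pi\nabla H(y)$ with one gate.  Subtract this
  from the gate with arguments $y$ and $\varepsilon y'$, for a small
  $\varepsilon$, and divide by $\varepsilon$.  This gives
  $\Pi(\nabla H(y)\odot y')$ with two gates, for any bounded $y'$.  The
  function $H(x)=n\bar x\,h(x)$ has gradient $h(y)\one$ at $y\in W$, so
  $h(y)y'$ takes two gates.

  For $\Phi(y)$, take a large $N$ and the symmetric functions
  \[
    H_1(x)=\frac1N\sum_i\sin(Nx_i)\,\Phi_i(x)\,,\qquad
    H_2(x)=-\frac1N\sum_i\cos(Nx_i)\,\Phi_i(x)\,.
  \]
  Let $c=(\cos Ny_i)_i$ and $s=(\sin Ny_i)_i$.  Then
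  $\nabla H_1(y)=c\odot\Phi(y)+O(1/N)$ and
  $\nabla H_2(y)=s\odot\Phi(y)+O(1/N)$, so
  \[
    \Phi(y)=\Pi(\nabla H_1(y)\odot c)+\Pi(\nabla H_2(y)\odot s)+O(1/N)\,.
  \]
  The first summand is
  $\Pi(\nabla H_1(y)\odot\Pi c)+\bar c\;\Pi\nabla H_1(y)$.  Here $c$ is
  the gradient of $N^{-1}\sum_i\sin Nx_i$ at $y$, and $\bar c$ is a
  smooth symmetric function of $y$.  So this summand takes $1+2+1+2=6$
  gates.  The second summand is handled in the same way.
\end{proof}

We can now prove the main result.

\begin{thm}\label{t:gap}
  Let $C=10^9$.  If $n\ge2$ is not a prime power, then for every $m$
  \[
    T(n,m)\ge\Bigl(m+1+\Bigl\lfloor\frac{m+1}{C}\Bigr\rfloor\Bigr)(n-1)\,.
  \]
\end{thm}

\begin{proof}
  Apply Propositions~\ref{p:circuit} and~\ref{p:elem} to the three
  components of the map in Proposition~\ref{p:map}.  We get an
  elementary circuit $y_1,\dots,y_K$ with $L\le36\cdot307\cdot20000$
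  gates and three distinguished terms, its \emph{outputs}.  At each
  point of $Y$, at least one output has norm at least $1/2$.

  Let $B$ bound all the $\|y_k\|$ on $Z$, and put $t_k=8+k(2B+10)$.
  Rescaling the cube does not affect $T$, so we consider staircases
  from $\zero$ to $t_{K+1}\one$, still parametrized by their mean.  Let
  $\eta>0$ be small.  Constants in $O(\cdot)$ may depend on $n$ and on
  the circuit, but not on $\eta$ or on the staircase.

  \emph{Step 1: the test functions.}  We attach a symmetric function
  $R_k$ to each term $y_k$.  For $k=1,\dots,8$ let
  \[
    R_k(x)=\frac{n^2}{2}\,\min\bigl(1,\max(0,\bar x-k+1)\bigr)^2\,.
  \]
  If $y_k$ is a linear combination of earlier terms, let $R_k$ be the
  same combination of their functions.  If $y_k$ is the gate
  $\Pi(\nabla H(y_a)\odot(\one+y_c))$, let
  \[
    R_k(x)=\eta^{-1}\chi(\bar x-t_k)\,H(x-t_k\one)\,.
  \]
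  Here $\chi$ equals $1$ on $[0,\eta]$, vanishes outside
  $[-\eta^2,\eta+\eta^2]$, and is affine on the two intervals in
  between.

  The test functions are $\rho_1,\dots,\rho_8$, the functions $R_k$ of
  the three outputs, and, for each gate as above,
  \begin{equation}\label{e:tests}
    \begin{aligned}
      &\rho_{t_k-\eta^2}-R_a\,, &\qquad& \rho_{t_k}-R_a\,,\\
      &\rho_{t_k+\eta}-R_a-\eta R_c\,, && \rho_{t_k+\eta+\eta^2}-R_a-\eta R_c\,.
    \end{aligned}
  \end{equation}
  Call the $V=8+4L$ subscripts of $\rho$ that occur here the
  \emph{marked times}.  There are $V+3$ test functions.  Let $\gamma$ be
  any staircase that is fair for all of them, and put
  $\hat y_k=\Pi A(R_k,\gamma)$.

  \emph{Step 2: the first eight pieces.}  By (\ref{e:rho}),
  $\gamma(k)=k\one$ for $k=0,\dots,8$.  So each variable increases by
  $1$ during $[k-1,k]$, and
  \begin{equation}\label{e:label}
    A_i(R_k,\gamma)=n\int_{k-1}^k(t-k+1)\,d\gamma_i(t)\in[0,n]\,,
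    \qquad k=1,\dots,8\,.
  \end{equation}
  Hence $z=(\hat y_1,\dots,\hat y_8)$ belongs to $Z$.

  \emph{Step 3: the staircase evaluates the circuit.}  We show by
  induction that
  \begin{equation}\label{e:sim}
    \hat y_k=y_k(z)+O(\eta)\,.
  \end{equation}
  Only the gates need an argument.  By (\ref{e:rho}), fairness for the
  functions (\ref{e:tests}) gives $\gamma(t_k)=t_k\one+\hat y_a$.  It
  also says that the displacements of $\gamma$ between the four marked
  times of the gate are, in order,
  \begin{equation}\label{e:disp}
    \eta^2\one\,,\qquad\eta(\one+\hat y_c)\,,\qquad\eta^2\one\,.
  \end{equation}
  Outside these three time intervals $R_k$ vanishes on $\gamma$.  Inside
  them,
  \[
    \frac{\partial(\eta R_k)}{\partial x_i}
    =\frac{\chi'H}{n}+\chi\,\frac{\partial H}{\partial x_i}\,,
  \]
  with $\chi'$ equal to $\eta^{-2}$, $0$ and $-\eta^{-2}$ respectively.
  By monotonicity the three pieces of $\gamma$ have diameters
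  $O(\eta^2)$, $O(\eta)$ and $O(\eta^2)$.  Their contributions to
  $A_i(\eta R_k,\gamma)$ are therefore, up to $O(\eta^2)$,
  \[
    \frac{H(\hat y_a)}n\,,\qquad
    \eta\,(1+\hat y_{c,i})\,\frac{\partial H}{\partial x_i}(\hat y_a)\,,\qquad
    -\frac{H(\hat y_a+\eta(\one+\hat y_c))}n\,.
  \]
  The first and third do not depend on $i$, so $\Pi$ removes them.  Thus
  \[
    \hat y_k=\Pi\bigl(\nabla H(\hat y_a)\odot(\one+\hat y_c)\bigr)+O(\eta)\,,
  \]
  and (\ref{e:sim}) follows.

  Fix $\eta<1/2$ so small that all the errors in (\ref{e:sim}) have norm
  less than $1/4$.  For the three outputs, fairness gives $\hat y_k=0$,
  so $\|y_k(z)\|<1/4$.  Therefore $z\notin Y$.

  \emph{Step 4: counting turns.}  The marked times cut $\gamma$ into
  $V+1$ pieces, and every variable increases strictly on every piece.
  For the first eight pieces this was seen in Step~2.  Within a gate it
  follows from (\ref{e:disp}), since $\|\hat y_c\|<1$.  Each remaining
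  piece lasts for a time at least $2B+8$, while $\|\Pi\gamma\|\le B+2$
  at both of its ends.  So every piece has at least $n-1$ turns in its
  interior.

  Now consider the piece $[k-1,k]$ with $k\le8$.  A variable that has a
  single step in this piece moves during a time interval of length
  $1/n$.  For two such variables the midpoints of the intervals differ
  by at least $1/n$.  By (\ref{e:label}), their labels are then at
  distance at least $1$.  Since $z\notin Y$, at most $n/2$ variables
  have a single step.  So the piece has at least $3n/2$ steps, and at
  least $n-1+n/2$ interior turns.  Altogether $\gamma$ has at least
  \[
    (V+1)(n-1)+4n\ \ge\ (V+5)(n-1)
  \]
  turns.

  \emph{Step 5: all values of $m$.}  Put $a(k)=T(n,k-1)/(n-1)$.  We have
  shown that $a(V+4)\ge V+5$, and $V+4=12+4L\le C$.  By
  Proposition~\ref{p:add} the sequence $a$ is superadditive, and
  $a(1)=1$.  Hence $a(C)\ge C+1$, and $a(k)\ge k+\lfloor k/C\rfloor$ for
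  every $k\ge1$.
\end{proof}

\begin{cor}
  The limit $\tau(n)=\lim_{m\to\infty}\frac{T(n,m)}{m(n-1)}$ exists.  It
  equals $1$ if $n$ is a prime power, and otherwise
  $1+10^{-9}\le\tau(n)\le\omega(n)$.  Moreover, $T(n,m)$ does not change
  if the functions are required to be symmetric polynomials, or
  symmetric ReLU networks with one hidden layer.
\end{cor}

\begin{proof}
  The limit exists by Proposition~\ref{p:add} and Fekete's lemma.  The
  bounds come from Theorems~\ref{t:upper} and~\ref{t:gap}.

  Take a worst-case family.  The staircases with fewer than $T(n,m)$
  turns form a compact set, on which $\max_F\|\Pi A(F,\gamma)\|$ is
  continuous and positive.  Changing $F$ uniformly by at most
  $\varepsilon$ changes each attribution on this set by at most
  $2\varepsilon T(n,m)$.  So every sufficiently close family is also a
  worst case.  Polynomials and ReLU networks with one hidden layer
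  \cite{llps} are dense in the continuous functions, and both classes
  are closed under averaging over $S_n$.
\end{proof}

\section{Conclusions}

Theorem~1 of \cite{ll} needs infinitely many test functions.  With $m$
functions of class $C^1$, the optimal bound on $|\gamma_i-\gamma_j|$ is
$1/(m+1)$.  Any $m$ continuous symmetric scores admit a single
staircase that is both complete and symmetry preserving.  For a prime
power number of variables, each additional score costs exactly $n-1$
turns in the worst case, as in necklace splitting.  For every other
number of variables the asymptotic cost is higher by at least a fixed
fraction.

We have not determined $T(n,m)$ exactly when $n$ is not a prime power.
For large $m$, our bounds show that the excess over $(m+1)(n-1)$ has
order $mn$ when $n$ has a bounded number of distinct prime factors.
The constant $C$ has not been optimized, and Theorem~\ref{t:gap} gives
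no excess for small $m$.  We do not know whether $T(6,1)=10$, or whether
$\tau(n)$ is bounded.

\end{document}
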